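# SHARP CONTINUITY REQUIREMENTS FOR PARTITIONS OF UNITY IN OVERLAPPING TOTAL VARIATION DENOISING

Claude

*Autonomous unpublished manuscript*

**Abstract.** The overlapping methods of Langer and Gaspoz rest on a duality theorem for total variation with a Lipschitz weight that may vanish. It is determined exactly how far the Lipschitz modulus can be weakened. On a bounded Lipschitz domain in dimension $d\ge2$, duality holds for all nonnegative weights with a given concave modulus of continuity $\omega$ if and only if $\int_0^1(t/\omega(t))^{1-1/d}\,dt/t=\infty$. In the plane, the modulus $t\log^\gamma(1/t)$ is therefore admissible precisely for $\gamma\le2$. For the alternating method with two subdomains, exact local solves and zero initialization, the error and the growth of the subdomain data are bounded in terms of $\omega$. For every non-Lipschitz modulus, an example with a linear image on the unit cube attains both bounds along subsequences.

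**Key words.** domain decomposition, locally weighted total variation, modulus of continuity, Fenchel duality, Lavrentiev phenomenon, lower bounds

**AMS subject classifications.** 49N15, 49M27, 46E35, 65K10, 68U10

## 1. Introduction

The model of Rudin, Osher and Fatemi [18] restores a noisy image $g\in L^2(\Omega)$ as the solution $u^*$ of
$$\min_{u\in L^2(\Omega)}\ \frac12\|u-g\|^2+\alpha\int_\Omega|Du|. \tag{1.1}$$
Here $\alpha>0$, $\|\cdot\|$ is the $L^2$-norm, and $\Omega\subset\mathbb R^d$, $d\ge2$, is a bounded Lipschitz domain. Langer and Gaspoz [14] distribute the regularizer over overlapping subdomains by a partition of unity $(\theta_i)_i$. Each step of their methods solves
$$\min_{u\in L^2(\Omega)}\Big\{\tilde J(u):=\frac12\|u-f\|^2+\int_\Omega\lambda|Du|\Big\} \tag{1.2}$$
with $\lambda=\alpha\theta_i$ and a datum $f=f_i^n$ formed from earlier iterates. Their analysis passes through the predual problem
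$$\min_{\mathbf p\in K_\lambda}\|f+\operatorname{div}\mathbf p\|^2,\qquad K_\lambda:=\{\mathbf p\in H_0(\operatorname{div},\Omega):|\mathbf p|\le\lambda\text{ a.e.}\}, \tag{1.3}$$
and needs two facts. First, the solutions of (1.2) and (1.3) must satisfy
$$u=f+\operatorname{div}\mathbf p. \tag{1.4}$$
Second, the sequences $(f_i^n)_n$ must be bounded. In [14] the first is obtained for Lipschitz weights in the plane and the second is assumed.

For strictly positive weights, (1.4) requires only continuity [12, 13]. For continuous weights, the smooth and the $H(\operatorname{div})$-type dual descriptions of weighted total variation are known to agree on $BV(\Omega)$ [10]. However, a partition function vanishes somewhere, and then the solution of (1.2) need not lie in $BV(\Omega)$. Vanishing weights in one dimension are studied in [11], and classes of weights with a common modulus of continuity occur in parameter learning [16]. Gaps caused by degenerate coefficients are known for other functionals [3, 22].

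Convergence rates for predual overlapping methods are proved in [7, 9, 17], in each case using Lipschitz partitions. The two-domain alternating method of [14] is an instance of the Dykstra-like algorithm of [4], which converges without such regularity, but that result gives no rate.

In this paper we determine how both facts depend on the modulus of continuity $\omega$ of the partition.

(i) Relation (1.4) holds for all data and all nonnegative weights with modulus $\omega$ if and only if
$$\int_0^1\Big(\frac{t}{\omega(t)}\Big)^{1-1/d}\frac{dt}{t}=\infty. \tag{1.5}$$
The same condition characterizes density of smooth fields in all the sets $K_\lambda$ (Theorem 2.6). For $\omega(t)=t\log^\gamma(1/t)$ near zero, it reads $\gamma\le d/(d-1)$. Thus the duality theorem of [14] extends beyond Lipschitz weights, but to no Hölder class of exponent less than one.

(ii) Consider the two-domain alternating method with exact solves and zero initialization. Define $h_n$ by $\omega(h_n)=nh_n^2$. Then
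$$\|u^n-u^*\|\le C\sqrt{\omega(h_n)},\qquad \|f_i^n\|\le C\sqrt{n\,\omega(h_n)}$$
(Theorem 3.2). Whenever $\omega(t)/t\to\infty$ as $t\to0$, a single partition attains both orders along subsequences (Theorem 3.5). So the boundedness assumption can fail for every non-Lipschitz modulus, including those that satisfy (1.5).

Several tools are borrowed. Our counterexample thickens the dyadic tree of branched transport, where the exponent $1-1/d$ and related integral conditions also appear [6, 21]. It exploits the failure of locality of the divergence; see [1] for this phenomenon and [20] for Whitney's related example. The sufficiency proof uses the Hahn–Banach approach to Frostman measures [15] and Stone's covering by cones [19].

Section 2 treats the subspace problems, Section 3 the iteration, and Section 4 concludes.

## 2. Duality of the subspace problems

### 2.1. Basic terminology

We write $(\cdot,\cdot)$ for the $L^2$ inner product, $B(x,s)$ for a closed ball and $P_{\mathcal C}$ for the projection onto a closed convex set $\mathcal C$. We put $\beta:=1-1/d$.

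A *modulus* is a concave increasing homeomorphism $\omega$ of $[0,\infty)$. The function $\ell(t):=\omega(t)/t$ is nonincreasing, and
$$\ell(t/2)\le2\ell(t),\qquad \omega(t)\le\omega(h)+\ell(h)\,t\qquad(t,h>0). \tag{2.1}$$
We write $\lambda\in C^\omega(\overline\Omega)$ if $|\lambda(x)-\lambda(y)|\le A\,\omega(|x-y|)$ for some $A$.

For $0\le\lambda\in C(\overline\Omega)$ let $U:=\{x\in\Omega:\lambda(x)>0\}$. The regularizer in (1.2) means
$$V_\lambda(u):=\int_U\lambda\,d|Du|$$
if $u\in BV_{\rm loc}(U)$, and $+\infty$ otherwise. Finally, $K_\lambda^0:=K_\lambda\cap C_c^\infty(\Omega,\mathbb R^d)$, and $\mathcal C_\lambda$ is the $L^2$-closure of $\operatorname{div}K_\lambda^0$. For standard facts on $BV$ we refer to [2].

### 2.2. Preliminaries

We use the following result of [12]: if $\lambda\in C(\overline\Omega)$ has a positive minimum, then $K^0_\lambda$ is dense in $K_\lambda$ in the norm of $H(\operatorname{div},\Omega)$.

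**Lemma 2.1.** *Let $0\le\lambda\in C(\overline\Omega)$.*

(a) *$V_\lambda(u)=\sup_{\mathbf p\in K_\lambda^0}(u,\operatorname{div}\mathbf p)$ for all $u\in L^2(\Omega)$.*

(b) *If $w\in BV(\Omega)\cap L^2(\Omega)$, $\mathbf v\in L^2(\Omega)^d$ and $\mathbf p\in K_\lambda$, then*
$$(\mathbf v,\mathbf p)+(w,\operatorname{div}\mathbf p)\le\int_\Omega\lambda\,d|\mathbf v-Dw|.$$

*Proof.* If the fields are restricted to have compact support in $U$, (a) is the usual duality formula for measures. For general $\mathbf p\in K_\lambda^0$ put $\mathbf p_\varepsilon=\chi(|\mathbf p|/\varepsilon)\mathbf p$, where $\chi$ is smooth, $0\le\chi\le1$, $\chi=0$ on $[0,1]$ and $\chi=1$ on $[2,\infty)$. Then $\mathbf p_\varepsilon\in K_\lambda^0$ has compact support in $U$, and
$$|\operatorname{div}(\mathbf p_\varepsilon-\mathbf p)|\le C|\nabla\mathbf p|\,1_{\{|\mathbf p|\le2\varepsilon\}}.$$
This tends to zero in $L^2$, since $\nabla\mathbf p=0$ a.e. on $\{\mathbf p=0\}$.

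For (b), approximate $\mathbf p$ by fields in $K^0_{\lambda+\varepsilon}$, integrate by parts, and let $\varepsilon\to0$. ∎

By (a) and Moreau's decomposition, the solution of (1.2) is $f-P_{\mathcal C_\lambda}f$. The set $\operatorname{div}K_\lambda$ is convex and symmetric, and it is closed by weak compactness. Hence (1.3) has solutions, and they satisfy $f+\operatorname{div}\mathbf p=f-P_{\operatorname{div}K_\lambda}f$. Therefore
$$\text{(1.4) holds for every }f\in L^2(\Omega)\iff\mathcal C_\lambda=\operatorname{div}K_\lambda. \tag{2.2}$$

### 2.3. A counterexample

**Proposition 2.2.** *Suppose that the integral in (1.5) is finite. Let $Q\subset\Omega$ be an open cube and $\varepsilon>0$. There is $0\le\lambda\in C^\omega(\overline\Omega)$ with $U\subset Q$ and $|U|<\varepsilon$ that has the following property. For every $f$ with $|f|\le1_Q$ and $\int f=0$, some $\mathbf p\in K_\lambda$ satisfies $f+\operatorname{div}\mathbf p=0$.*

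*Proof.* By scaling, assume $Q=(0,1)^d$ and $\omega(1)=1$. For $0<\kappa<1/10$ and $k\ge0$ set
$$t_k:=\kappa2^{-k}\ell(2^{-k})^{-1/d},\qquad v_k:=2^{-kd}t_k^{1-d}.$$
Then $t_k\le\kappa2^{-k}$. By (2.1) and the monotonicity of $\ell$,
$$2\le t_{k-1}/t_k\le2^{1+1/d},\qquad v_k\le2^{-1/d}v_{k-1},\qquad \kappa^dv_k=t_k\ell(2^{-k})\le\omega(t_k). \tag{2.3}$$

Let $\mathcal D_k$ be the family of dyadic subcubes of side $2^{-k}$. For $R\in\mathcal D_k$, $k\ge1$, let $S_R$ be the segment from the centre $z_{R'}$ of its parent $R'$ to its own centre $z_R$. The open $5t_k$-neighbourhood of $S_R$ lies in $R'$. Let $U$ be the union of all these neighbourhoods. Then
$$|U|\le C\sum_{k\ge1}2^{kd}\,2^{-k}t_k^{d-1}=C\kappa^{d-1}\sum_{k\ge1}\ell(2^{-k})^{-\beta}.$$
The series converges by assumption, so we may fix $\kappa$ with $|U|<\varepsilon$. Put $\lambda:=A\,\omega(\operatorname{dist}(\cdot,\mathbb R^d\setminus U))$, with $A$ to be chosen. Since $\omega$ is subadditive, $\lambda\in C^\omega(\overline\Omega)$.

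For $R\in\mathcal D_k$ let $\varphi_R$ be the uniform probability density on $B(z_R,t_k)$. For $k\ge1$ and $\xi\in B(0,1)$ consider the path
$$\gamma_\xi(s)=(1-s)(z_{R'}+t_{k-1}\xi)+s(z_R+t_k\xi),\qquad0\le s\le1,$$
and define a vector measure $\mathbf q_R$ by
$$\int\boldsymbol\psi\cdot d\mathbf q_R=\frac1{|B(0,1)|}\int_{B(0,1)}\int_0^1\boldsymbol\psi(\gamma_\xi(s))\cdot\gamma_\xi'(s)\,ds\,d\xi .$$
Testing with gradients gives $-\operatorname{div}\mathbf q_R=\varphi_R-\varphi_{R'}$.

For fixed $s$, the point $\gamma_\xi(s)$ is uniformly distributed in a ball centred on $S_R$ with radius in $[t_k,4t_k]$. A given point lies in this ball for a set of $s$ of measure at most $8t_k/|z_R-z_{R'}|$. Also $|\gamma_\xi'|\le2|z_R-z_{R'}|$. Hence $\mathbf q_R$ has a density bounded by $Ct_k^{1-d}$ and supported within distance $4t_k$ of $S_R$.

Set
$$\mathbf p_k:=\sum_{R\in\mathcal D_k}\Big(\int_Rf\Big)\mathbf q_R,\qquad\rho_k:=\sum_{R\in\mathcal D_k}\Big(\int_Rf\Big)\varphi_R .$$
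At most $2^d$ terms of $\mathbf p_k$ overlap, so $|\mathbf p_k|\le Cv_k$. By (2.3) the series $\mathbf p:=\sum_{k\ge1}\mathbf p_k$ converges in $L^\infty$. Moreover $-\operatorname{div}\mathbf p_k=\rho_k-\rho_{k-1}$, $\rho_0=0$, and $\rho_k\to f$ in distributions. Thus $-\operatorname{div}\mathbf p=f$ on $\mathbb R^d$. Since $\mathbf p$ vanishes outside $Q$, it belongs to $H_0(\operatorname{div},\Omega)$.

If $k$ is the first index with $\mathbf p_k(x)\ne0$, then $\operatorname{dist}(x,\mathbb R^d\setminus U)\ge t_k$, and (2.3) gives
$$|\mathbf p(x)|\le C\sum_{j\ge k}v_j\le C'\kappa^{-d}\omega(t_k).$$
The choice $A=C'\kappa^{-d}$ yields $|\mathbf p|\le\lambda$. ∎

*Remark 2.3.* For this weight the predual problem erases $f$ completely. The solution of (1.2), in contrast, equals $f$ outside the small set $U$, because $V_\lambda$ does not see values there.

There is also a Lavrentiev gap. Lemma 2.1(b) gives $(f,w)\le V_\lambda(w)$ for $w\in BV(\Omega)\cap L^2(\Omega)$. Hence
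$$\inf_{BV\cap L^2}\tilde J=\tfrac12\|f\|^2,\qquad\min_{L^2}\tilde J\le\tilde J(1_{\Omega\setminus U}f)<\varepsilon/2 .$$

The example fits into a decomposition $\Omega=\Omega_1\cup\Omega_2$. Take $\overline Q\subset\Omega_1\cap\Omega_2$ and a Lipschitz partition with $\theta_1=0$ on $Q$. Add $\lambda/\max\lambda$ to $\theta_1$ and subtract it from $\theta_2$. For $g=\alpha f/\max\lambda$ with $f\not\equiv0$ outside $U$, relation (1.4) fails in the very first subproblem.

### 2.4. Cutting off the zero set

We now show that under (1.5) no zero set can carry such a flow. Let $Z\subset\mathbb R^d$ be compact and nonempty, and let $\delta:=\operatorname{dist}(\cdot,Z)$.

**Lemma 2.4.** *Let $\mu$ be a probability measure on $Z$, let $m(x,s):=\mu(B(x,s))$, and let $L:(0,r_0]\to(0,\infty)$ be nonincreasing. Suppose that for $\mu$-a.e. $x$,*
$$m(x,s)\le L(s)\int_{\partial B(x,s)}\delta\,d\mathcal H^{d-1}\qquad\text{for all }0<s\le r_0. \tag{2.4}$$
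*Then $\int_0^{r_0}L(s)^{-\beta}\,ds/s<\infty$.*

*Proof.* We consider only points $x\in\operatorname{supp}\mu$ that satisfy (2.4). Constants depend only on $d$. Define
$$\tau(x,s):=\Big(\frac{m(x,s)}{L(s)}\Big)^{1/d},\qquad T(x,r):=\int_0^r\frac{\tau(x,s)^{d-1}}{m(x,s)}\,ds=\int_0^r\frac{ds}{L(s)^{\beta}\,m(x,s)^{1/d}} .$$
One may think of $\tau$ as the width of a tube able to carry the flux $m$, and of $T$ as a travel time.

*Step 1: an estimate on spheres.* Write $\tau=\tau(x,s)$ and $\Sigma=\partial B(x,s)$. We claim that
$$\tau^{d-1}\le C\int_\Sigma\Big(\frac\delta\tau1_{\{\delta\le\tau\}}+\frac\delta s\Big)d\mathcal H^{d-1}. \tag{2.5}$$
By (2.4), $\tau^d\le\int_\Sigma\delta$. As $\delta\le s$ on $\Sigma$, this also gives $\tau\le Cs$. There are three cases.

- If $\delta\le\tau$ on $\Sigma$, the first term contributes at least $\tau^{d-1}$.
- If $\delta\ge\tau/2$ on $\Sigma$, the second contributes at least $cs^{d-2}\tau\ge c'\tau^{d-1}$.
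- Otherwise $\tau<s$, and since $\Sigma$ is connected, $\delta(y)=\tau/2$ for some $y\in\Sigma$. The cap $\Sigma\cap B(y,\tau/4)$ has area at least $c\tau^{d-1}$, and $\tau/4\le\delta\le\tau$ on it.

This proves (2.5). For $s=|x-y|\in(0,r_0]$ set
$$k(x,y):=\frac1{m(x,s)}\Big(\frac{\delta(y)}{\tau(x,s)}1_{\{\delta(y)\le\tau(x,s)\}}+\frac{\delta(y)}s\Big),$$
and set $k=0$ otherwise. Dividing (2.5) by $m$ and integrating in $s$ yields
$$T(x,r)\le C\int_{B(x,r)}k(x,y)\,dy. \tag{2.6}$$

*Step 2: $\int k(x,y)\,d\mu(x)\le C$ for every $y$.* We may assume $\delta:=\delta(y)>0$. Write $s_x=|x-y|$ and $m_x=m(x,s_x)$, and consider only $x$ with $s_x\le r_0$. Note that $s_x\ge\delta$.

For $j\ge0$, the annulus $\{2^j\delta\le s_x<2^{j+1}\delta\}$ splits into at most $C$ Borel sets $P$ of diameter at most $2^j\delta$. On each, $m_x\ge\mu(P)$. So the integral of $1/m_x$ over the annulus is at most $C$, and the second term of $k$ contributes at most $C\sum_j2^{-j}$.

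For the first term, cover $\mathbb R^d$ by at most $C$ cones $\Gamma$ with vertex $y$, in each of which any two directions make an angle of at most $\pi/3$. If $x,x'\in\Gamma$ and $s_x\le s_{x'}$, then $|x-x'|\le s_{x'}$. Consequently $m_{x'}\ge\mu(\Gamma\cap B(y,s_{x'}))$. Let
$$E_j:=\{x\in\Gamma:2^j\delta\le\tau(x,s_x)<2^{j+1}\delta\},\qquad j\ge0 .$$
For $x,x'\in E_j$ with $s_x\le s_{x'}$, the monotonicity of $L$ gives
$$m_x\ge L(s_{x'})(2^j\delta)^d\ge2^{-d}m_{x'}\ge2^{-d}\mu(\Gamma\cap B(y,s_{x'})).$$
Thus the integral of $1/m_x$ over $E_j\cap B(y,s_{x'})$ is at most $2^d$. These sets exhaust $E_j$, so the same bound holds over $E_j$. The first term of $k$ therefore contributes at most $2^d\sum_j2^{-j}$ on each cone.

*Step 3: an averaged bound for $T$.* Let $r\le r_0$, and tile $\mathbb R^d$ by cubes $P$ of diameter $r$, with closed $r$-neighbourhoods $P_r$. By (2.6), Tonelli's theorem and Step 2,
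$$\int_PT(x,r)\,d\mu(x)\le C|P_r|\le Cr^d .$$
In particular $T(\cdot,r_0)\in L^1(\mu)$, since finitely many cubes cover $Z$. On $P$ we have $m(x,r)\le\mu(P_r)$, and the sets $P_r$ have bounded overlap. Hence
$$\int m(x,r)\,T(x,r)\,d\mu(x)\le Cr^d. \tag{2.7}$$

*Step 4: conclusion.* For $\mu$-a.e. $x$, the function $T(x,\cdot)$ is absolutely continuous and positive on $(0,r_0]$, and
$$\partial_r(T^\beta)=\beta L(r)^{-\beta}(mT)^{-1/d}.$$
Jensen's inequality and (2.7) give $\int(mT)^{-1/d}d\mu\ge c/r$. Therefore
$$c\beta\int_0^{r_0}L(r)^{-\beta}\frac{dr}r\le\int T(x,r_0)^\beta\,d\mu(x)<\infty .\qquad∎$$

**Proposition 2.5.** *If (1.5) holds, there are compactly supported Lipschitz functions $0\le\phi_j\le1$, each equal to $1$ near $Z$, with*
$$[\phi_j]:=\int_{\mathbb R^d}\omega(\delta)\big(|\nabla\phi_j|+|\phi_j|\big)\,dx\to0 .$$

*Proof.* For $h\in C(Z)$ let $N(h)$ be the infimum of $[\phi]$ over compactly supported Lipschitz $\phi$ with $\phi\ge h$ on $Z$. It suffices to show $N(1)=0$, since we may then replace $\phi$ by $\min\{1,2\phi_+\}$.

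Suppose $N(1)>0$. The functional $N$ is sublinear and vanishes on nonpositive functions. By the Hahn–Banach and Riesz theorems there is a positive measure $\mu$ on $Z$ of mass $N(1)$ with $\int\phi\,d\mu\le[\phi]$ for all such $\phi$. Radial cutoffs that decrease to the indicator of a ball give
$$\mu(B(x,s))\le\int_{\partial B(x,s)}\omega(\delta)\,d\mathcal H^{d-1}+\int_{B(x,s)}\omega(\delta)\,dy .$$
Put $L_0:=\ell\circ\omega^{-1}$, which is nonincreasing. By (2.1), $\omega(\delta)\le\varepsilon s+L_0(\varepsilon s)\delta$ for every $\varepsilon>0$. So for $x\in Z$,
$$\mu(B(x,s))\le L_0(\varepsilon s)\int_{\partial B(x,s)}\delta\,d\mathcal H^{d-1}+C(\varepsilon+\omega(s))s^d. \tag{2.8}$$

The derivative of Lebesgue measure with respect to $\mu$ is finite $\mu$-a.e. Hence there are $c,r_0>0$ and a set $F\subset Z$ with $\mu(F)>0$ such that $\mu(B(x,s))\ge cs^d$ for $x\in F$ and $s\le r_0$. Choose $\varepsilon$ and decrease $r_0$ so that $C(\varepsilon+\omega(r_0))\le c/2$. For $x\in F$, the last term of (2.8) can then be absorbed on the left.

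It follows that $\mu|_F/\mu(F)$ satisfies (2.4) with $L(s)=2L_0(\varepsilon s)/\mu(F)$. By Lemma 2.4, $L_0(s)^{-\beta}/s$ is integrable at zero.

Now substitute $s=\omega(t)$ and put $a(t)=t/\omega(t)$, so that $ds/s=dt/t-da/a$. For $0<t_0<1$,
$$\int_{\omega(t_0)}^{\omega(1)}L_0(s)^{-\beta}\frac{ds}s=\int_{t_0}^1a(t)^\beta\frac{dt}t-\frac{a(1)^\beta-a(t_0)^\beta}\beta .$$
By (1.5) the right-hand side tends to infinity as $t_0\to0$. This is a contradiction. ∎

### 2.5. The duality theorem

**Theorem 2.6.** *Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz domain and $\omega$ a modulus. The following are equivalent.*

(a) *Condition (1.5) holds.*

(b) *For every $0\le\lambda\in C^\omega(\overline\Omega)$, the set $K_\lambda^0$ is dense in $K_\lambda$ in the norm of $H(\operatorname{div},\Omega)$.*

(c) *For every $0\le\lambda\in C^\omega(\overline\Omega)$ and $f\in L^2(\Omega)$, the solutions of (1.2) and (1.3) satisfy (1.4).*

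*Proof.* By (2.2), (b) implies (c). By Proposition 2.2 and Remark 2.3, (c) implies (a).

Assume (a), and let $Z$ be the zero set of $\lambda$ in $\overline\Omega$. If $Z$ is empty, [12] applies. Otherwise $\lambda\le A\,\omega(\delta)$, and we take $\phi_j$ from Proposition 2.5. Since $[\phi_j]\to0$, we have $\phi_j\to1_Z$ in measure on $\Omega$.

Let $\mathbf p\in K_\lambda$. For $\psi\in C_c^\infty(\Omega)$, integration by parts gives $|(\psi\phi_j,\operatorname{div}\mathbf p)|\le C_\psi[\phi_j]\to0$. Thus
$$\mathbf p=0\quad\text{and}\quad\operatorname{div}\mathbf p=0\qquad\text{a.e. on }Z\cap\Omega. \tag{2.9}$$

Every continuous linear functional on $H(\operatorname{div},\Omega)$ has the form $\Lambda(\mathbf q)=(\mathbf v,\mathbf q)+(u,\operatorname{div}\mathbf q)$ with $\mathbf v$ and $u$ square integrable. By the separation theorem it suffices to prove $\Lambda(\mathbf p)\le S:=\sup_{K_\lambda^0}\Lambda$ whenever $S<\infty$. Testing with fields supported in $U$ shows that $u\in BV_{\rm loc}(U)$ and $\int_U\lambda\,d|\mathbf v-Du|\le S$. In particular $V_\lambda(u)<\infty$. It remains to show
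$$\Lambda(\mathbf p)\le\int_U\lambda\,d|\mathbf v-Du|. \tag{2.10}$$

The truncations $u^{(k)}$ of $u$ at the levels $\pm k$ converge to $u$ in $L^2$, and $V_\lambda(u-u^{(k)})\to0$ by the coarea formula. So it is enough to prove (2.10) for bounded $u$ with $V_\lambda(u)<\infty$.

In that case $(1-\phi_j)u\in BV(\Omega)$, because $\lambda$ is bounded away from zero where $\phi_j\ne1$. Lemma 2.1(b) and the product rule yield
$$((1-\phi_j)\mathbf v,\mathbf p)+((1-\phi_j)u,\operatorname{div}\mathbf p)\le\int_U\lambda\,d|\mathbf v-Du|+A\|u\|_{L^\infty}[\phi_j].$$
By (2.9) the left-hand side tends to $\Lambda(\mathbf p)$. This proves (2.10). ∎

## 3. Alternating algorithm

Let $\theta_1,\theta_2\in C^\omega(\overline\Omega)$ be nonnegative, with $\theta_1+\theta_2=1$ and $\operatorname{supp}\theta_i\subset\overline\Omega_i$. With zero initialization, Algorithm 2.2 of [14] takes the following form.

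> **Algorithm 3.1.** Set $b_2^0=0$. For $n=1,2,\dots$:
>
> 1. Put $f_1^n=g-b_2^{n-1}$. Let $u_1^n$ solve (1.2) with $f=f_1^n$, $\lambda=\alpha\theta_1$. Put $b_1^n=f_1^n-u_1^n$.
> 2. Put $f_2^n=g-b_1^{n}$. Let $u_2^n$ solve (1.2) with $f=f_2^n$, $\lambda=\alpha\theta_2$. Put $b_2^n=f_2^n-u_2^n$.
> 3. Put $u^n=u_2^n$.

Write $\mathcal C_i=\mathcal C_{\alpha\theta_i}$, $V_i=V_{\alpha\theta_i}$ and $e_n=\|u^n\|^2-\|u^*\|^2$. Let $h_n>0$ be the unique solution of $\omega(h_n)=nh_n^2$, and set
$$\eta_n:=\omega(h_n),\qquad\ell_n:=\ell(h_n)=\sqrt{n\eta_n}.$$
Then $\eta_n\to0$ and $\ell_n$ is nondecreasing. It tends to infinity exactly when $\omega(t)/t\to\infty$ as $t\to0$.

### 3.1. Convergence

The next estimates are of a standard kind for alternating projections and two-block minimization; compare [5, 8].

**Lemma 3.1.** *For $n\ge1$,*
$$\|u^n-u^*\|^2\le e_n,\qquad\|u_1^n-u_2^n\|^2\le\frac{\|g\|^2}n,\qquad\big|\|f_i^n\|-\|b_2^n\|\big|\le2\|g\|, \tag{3.1}$$
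$$\sum_{m=1}^n\big(V_1(u_1^m)+V_2(u_2^m)\big)\le\frac n2\|g\|^2. \tag{3.2}$$
*Moreover, if $c_i\in\mathcal C_i$ and $w=g-c_1-c_2$, then*
$$\|b_2^n-c_2\|^2+ne_n\le\|c_2\|^2+n\big(\|w\|^2-\|u^*\|^2\big). \tag{3.3}$$

*Proof.* Since $b_i^m=P_{\mathcal C_i}f_i^m$,
$$(u_i^m,c)\le(u_i^m,b_i^m)=V_i(u_i^m)\qquad\text{for }c\in\mathcal C_i. \tag{3.4}$$
Taking $c=b_i^{m-1}$, with $b_1^0:=0$ and $u^0:=g$, gives
$$\|u^{m-1}\|^2\ge\|u_1^m\|^2\ge\|u^m\|^2+\|u_1^m-u_2^m\|^2 .$$
The norm of $u_1^m-u_2^m=b_2^m-b_2^{m-1}$ is nonincreasing in $m$, because projections are nonexpansive. The second and third estimates in (3.1) follow. The first follows from $g-u^n\in\mathcal C_1+\mathcal C_2\subset\mathcal C_\alpha$ and $g-u^*=P_{\mathcal C_\alpha}g$.

Put $y^m=b_2^m-c_2$. Squaring the identity $y^m+u_2^m=y^{m-1}+u_1^m$ gives
$$2(u_1^m,y^{m-1})-2(u_2^m,y^m)=\|y^m\|^2-\|y^{m-1}\|^2+\|u_2^m\|^2-\|u_1^m\|^2 .$$
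Since $b_1^m-c_1=w-u_1^m-y^{m-1}$ and $2(u_1^m,w)-\|u_1^m\|^2\le\|w\|^2$, we obtain
$$2\sum_{i=1}^2(u_i^m,b_i^m-c_i)\le\|w\|^2-\|u^m\|^2+\|y^{m-1}\|^2-\|y^m\|^2 .$$
The left-hand side is nonnegative by (3.4). Summing over $m$ and using the monotonicity of $\|u^m\|$ proves (3.3). The choice $c_1=c_2=0$ proves (3.2). ∎

**Theorem 3.2.** *For every modulus $\omega$, every partition as above and every $g\in L^2(\Omega)$, there is $C$ independent of $n$ such that Algorithm 3.1 satisfies*
$$\|u^n-u^*\|\le C\sqrt{\eta_n},\qquad\|f_i^n\|\le C\ell_n\quad(i=1,2).$$

*Proof.* Let $|\theta_2(x)-\theta_2(y)|\le A\,\omega(|x-y|)$. We may assume $\eta:=A\eta_n\le1$. By (2.1), the $A\ell_n$-Lipschitz function
$$\underline\theta(x):=\min_{y\in\overline\Omega}\{\theta_2(y)+A\ell_n|x-y|\}$$
satisfies $\max\{0,\theta_2-\eta\}\le\underline\theta\le\theta_2$. Put $\vartheta_2=\min\{\underline\theta,1-\eta\}$ and $\vartheta_1=1-\eta-\vartheta_2$. Then $0\le\vartheta_i\le\theta_i$.

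Write $u^*=g+\operatorname{div}\mathbf p^*$ with $\mathbf p^*\in K_\alpha$, and let $c_i=-\operatorname{div}(\vartheta_i\mathbf p^*)$. Theorem 2.6 for Lipschitz weights gives $c_i\in\mathcal C_{\alpha\vartheta_i}\subset\mathcal C_i$. We have $w=(1-\eta)u^*+\eta g$, and so
$$\|w\|^2-\|u^*\|^2\le\eta\|g\|^2,\qquad\|c_2\|\le\|g\|+\alpha A\ell_n|\Omega|^{1/2}.$$
The right-hand side of (3.3) is therefore at most $C\ell_n^2=Cn\eta_n$. Now apply (3.1). ∎

For Lipschitz partitions this gives bounded data $f_i^n$ and the rate $n^{-1/2}$, as one expects from [5, 8]. For $\omega(t)=t^s$ with $0<s<1$, the two orders are
$$n^{-s/(4-2s)}\qquad\text{and}\qquad n^{(1-s)/(2-s)}.$$

### 3.2. Lower bounds

In this subsection $\omega(t)/t\to\infty$ as $t\to0$, and
$$\Omega=(0,1)^d,\quad\Omega_1=\{x_1<\tfrac34\},\quad\Omega_2=\{x_1>\tfrac14\},\quad g(x)=x_1,\quad\alpha=\tfrac1{128}. \tag{3.5}$$
All functions depend on $x_1$ only, which we rename $x$. One checks that $u^*=\min\{\max\{x,\frac18\},\frac78\}=g+(p^*)'$, where $p^*\in H_0^1(0,1)$, $0\le p^*\le\alpha$, and $p^*=\alpha$ on $[\frac18,\frac78]$.

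Let $I=(\frac25,\frac35)$. Call $\theta_2$ a *profile* if it is continuous and piecewise affine with finitely many pieces, defines a partition for (3.5), and satisfies $\frac14<\theta_2<\frac34$ on $\overline I$.

For a profile, Theorem 2.6 and averaging over the remaining coordinates give $b_i^n=-(p_i^n)'$. Here $p_i^n$ minimizes $\|f_i^n+p'\|$ over $p\in H_0^1(0,1)$ with $|p|\le\alpha\theta_i$. By one-sided variations, $u_i^n$ is nonincreasing on intervals where $p_i^n<\alpha\theta_i$ and nondecreasing on intervals where $p_i^n>-\alpha\theta_i$.

Put $\sigma_i^n:=\alpha\theta_i-p_i^n\ge0$. Then
$$(\sigma_1^n+\sigma_2^n)'=u^*-u^n\ \text{ on }I,\qquad e_n\ge2(u^*,u^n-u^*)\ge2\int_I\sigma_2^n, \tag{3.6}$$
where the last step is an integration by parts. Since $b_2^n=\sum_{m\le n}(u_1^m-u_2^m)$, estimate (3.2) gives
$$|Db_2^n|(I)\le2n/\alpha. \tag{3.7}$$

**Lemma 3.3.** *If a profile is affine on an open interval $E\subset I$, then every $\sigma_i^n$ is convex on $E$.*

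*Proof.* Suppose that $f_i^n$ is nondecreasing on $E$. Then $(\sigma_i^n)'=\alpha\theta_i'+f_i^n-u_i^n$ is nondecreasing on each component of $E\cap\{\sigma_i^n>0\}$. A continuous nonnegative function that is convex on each component of its positivity set is convex. So $\sigma_i^n$ is convex and $b_i^n$ is nondecreasing on $E$.

The function $\alpha\theta_i+p_i^n$ is now concave and nonnegative on $E$, hence either positive or identically zero. In the first case $u_i^n$ is nondecreasing by optimality. In the second it differs from $f_i^n$ by a constant, and is again nondecreasing.

Since $f_1^1=g$, $f_2^n=u_1^n+b_2^{n-1}$ and $f_1^{n+1}=u_2^n+b_1^n$, induction completes the proof. ∎

**Lemma 3.4.** *There is an absolute constant $c>0$ with the following property. Given a profile $\bar\theta$ and a sufficiently large $n$, each of the inequalities*
$$\text{(a)}\ \ \|u^n-u^*\|\ge c\sqrt{\eta_n},\qquad\qquad\text{(b)}\ \ \|b_2^n\|\ge c\,\ell_n$$
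*holds for some profile $\theta_2=\bar\theta+\zeta$, where $\zeta$ vanishes outside $I$, $0\le\zeta\le\eta_n$ and $|\zeta'|\le\ell_n$.*

*Proof.* In both cases $\zeta$ is a sum of tents $a(1-|x-z|/h)_+$ with disjoint open bases.

(a) Let $\kappa=\alpha^2/500$, $a=\kappa\eta_n$, $h=\kappa h_n$ and $r=\sqrt a$. Then $r\to0$ and $h/r\to0$. For large $n$ we can choose at least $1/(40r)$ disjoint cells of length $4r$ in $I$, on each of which $\bar\theta$ is affine. Place at least $r/(3h)$ tents in the last quarter of each cell. Call a cell *good* if
$$\int_{\rm cell}\big(|u_1^n-u^*|^2+|u_2^n-u^*|^2\big)<\alpha^2r^3/16 .$$

On an interval of length $r$, the squared $L^2$-distance from $x$ to the nonincreasing functions is $r^3/12$. Hence in a good cell each $\sigma_i^n$ has a zero in the first quarter and a zero in the third. By Lemma 3.3 both functions vanish on the second quarter. By (3.6) and the Cauchy–Schwarz inequality, throughout the cell
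$$0\le\sigma_2^n\le\sigma_1^n+\sigma_2^n\le(4r)^{1/2}(\alpha^2r^3/16)^{1/2}=\alpha a/2 .$$
For each tent in a good cell this yields
$$h\,|Db_2^n|\big((z-h,z+h)\big)\ge2p_2^n(z)-p_2^n(z-h)-p_2^n(z+h)\ge\alpha a .$$
If at least half of the cells were good, we would have
$$|Db_2^n|(I)\ge\frac1{80r}\cdot\frac r{3h}\cdot\frac{\alpha a}h=\frac{\alpha n}{240\kappa}>\frac{2n}\alpha ,$$
contrary to (3.7). So at least half are not good, and
$$\|u_1^n-u^*\|^2+\|u_2^n-u^*\|^2\ge\alpha^2\kappa\,\eta_n/1280 .$$
By (3.1), $\|u_1^n-u_2^n\|^2\le1/n=o(\eta_n)$, and (a) follows.

(b) Let $M^2=40/\alpha$, $a=\eta_n$ and $h=Mh_n$. Place at least $1/(20h)$ tents in $I$. Apply (3.3) with $c_i=-(\theta_ip^*)'$, so that $w=u^*$. For large $n$,
$$\|c_2\|\le1+\alpha\|\bar\theta'\|_{L^\infty}+\alpha\ell_n/M\le\ell_n/M .$$
Hence $e_n\le a/M^2$, and (3.6) gives $\int_I\sigma_2^n\le\alpha a/80$.

On the base $E$ of a tent, the $L^1$-distance from $\alpha\zeta$ to the constants is $\alpha ah/2$. Since $\alpha\zeta=\sigma_2^n+(p_2^n-\alpha\bar\theta)$,
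$$\frac{\alpha ah}2\le\int_E\sigma_2^n+2h\int_E|b_2^n+\alpha\bar\theta'| .$$
Summing over the tents gives $\|b_2^n\|+\alpha\|\bar\theta'\|\ge\alpha\ell_n/(160M)$. Since $\ell_n\to\infty$, (b) follows. ∎

**Theorem 3.5.** *Let $\omega$ be a modulus with $\omega(t)/t\to\infty$ as $t\to0$. For the data (3.5) there is a partition of unity in $C^\omega(\overline\Omega)$ for which Algorithm 3.1 satisfies*
$$\limsup_{n\to\infty}\frac{\|u^n-u^*\|}{\sqrt{\eta_n}}>0,\qquad\limsup_{n\to\infty}\frac{\|f_i^n\|}{\ell_n}>0\quad(i=1,2).$$
*In particular, both sequences $(f_i^n)_n$ are unbounded.*

*Proof.* We first show that each fixed iterate depends continuously on uniform perturbations of a profile within $I$. A perturbation of size $\varepsilon<1/4$ replaces $\mathcal C_i$ by a set $\tilde{\mathcal C}_i$ with
$$(1-4\varepsilon)\mathcal C_i\subset\tilde{\mathcal C}_i\subset(1+4\varepsilon)\mathcal C_i .$$
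Let $b$ and $\tilde b$ be the projections of $f$ onto the two sets. Test their variational inequalities with $\tilde b/(1+4\varepsilon)$ and $(1-4\varepsilon)b$, respectively. Adding the results gives $\|b-\tilde b\|^2\le8\varepsilon\|f\|^2$. Continuity follows by induction over the steps.

Start with the profile $\theta^{(0)}$ that is affine on $[\frac14,\frac34]$. Its values on $\overline I$ lie in $[0.3,0.7]$. Define $\theta^{(j)}=\theta^{(j-1)}+\zeta_j$ by Lemma 3.4 at an index $n_j$, using (a) for odd $j$ and (b) for even $j$. Let the $n_j$ increase so fast that
$$\sum_j\eta_{n_j}<\frac1{20},\qquad\eta_{n_{j+1}}\le\frac{\eta_{n_j}}2,\qquad\ell_{n_{j+1}}\ge2\ell_{n_j}.$$
By the continuity just shown, we may also require that adding $\sum_{k>j}\zeta_k$ preserves the inequality obtained at $n_j$, with $c/2$ in place of $c$.

Put $\theta_2=\theta^{(0)}+\sum_j\zeta_j$ and $\theta_1=1-\theta_2$. Both lower bounds then hold, the second by (3.1). Finally, for $t=|x-y|$,
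$$\sum_j|\zeta_j(x)-\zeta_j(y)|\le\sum_{h_{n_j}\le t}\omega(h_{n_j})+t\sum_{h_{n_j}>t}\ell(h_{n_j})\le4\omega(t).$$
Thus $\theta_1,\theta_2\in C^\omega(\overline\Omega)$. ∎

## 4. Conclusion

The two ingredients of the analysis in [14] tolerate different amounts of roughness. The subspace problems are dual to each other for all weights with modulus $\omega$ exactly under (1.5). For the two-domain alternating method, a modulus guarantees bounded subdomain data only if it is Lipschitz. The images converge for every modulus, and for each non-Lipschitz modulus the order in Theorem 3.2 cannot be improved.

In Proposition 2.2 the boundary of $\{\lambda>0\}$ has positive measure. We make no claim about the threshold under additional geometric assumptions on that set. The parallel and multi-domain iterations are not covered by Section 3, although Theorem 2.6 applies to their subproblems.

## References

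[1] G. Alberti, S. Bianchini, and G. Crippa. Structure of level sets and Sard-type properties of Lipschitz maps. *Ann. Sc. Norm. Super. Pisa Cl. Sci. (5)*, 12:863–902, 2013.

[2] L. Ambrosio, N. Fusco, and D. Pallara. *Functions of Bounded Variation and Free Discontinuity Problems*. Oxford University Press, 2000.

[3] A. Kh. Balci, L. Diening, and M. Surnachev. New examples on Lavrentiev gap using fractals. *Calc. Var. Partial Differential Equations*, 59:180, 2020.

[4] H. H. Bauschke and P. L. Combettes. A Dykstra-like algorithm for two monotone operators. *Pac. J. Optim.*, 4:383–391, 2008.

[5] A. Beck. On the convergence of alternating minimization for convex programming with applications to iteratively reweighted least squares and decomposition schemes. *SIAM J. Optim.*, 25:185–209, 2015.

[6] A. Brancolini and B. Wirth. General transport problems with branched minimizers as functionals of 1-currents with prescribed boundary. *Calc. Var. Partial Differential Equations*, 57:82, 2018.

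[7] H. Chang, X.-C. Tai, L.-L. Wang, and D. Yang. Convergence rate of overlapping domain decomposition methods for the Rudin–Osher–Fatemi model based on a dual formulation. *SIAM J. Imaging Sci.*, 8:564–591, 2015.

[8] W. Cheney and A. A. Goldstein. Proximity maps for convex sets. *Proc. Amer. Math. Soc.*, 10:448–450, 1959.

[9] S. Hilb and A. Langer. A general decomposition method for a convex problem related to total variation minimization. arXiv:2211.00101.

[10] M. Hintermüller, M. Holler, and K. Papafitsoros. A function space framework for structural total variation regularization with applications in inverse problems. arXiv:1710.01527.

[11] M. Hintermüller, K. Papafitsoros, and C. N. Rautenberg. Analytical aspects of spatially adapted total variation regularisation. arXiv:1609.01074.

[12] M. Hintermüller and C. N. Rautenberg. On the density of classes of closed convex sets with pointwise constraints in Sobolev spaces. *J. Math. Anal. Appl.*, 426:585–593, 2015.

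[13] M. Hintermüller and C. N. Rautenberg. Optimal selection of the regularization function in a weighted total variation model. Part I: Modelling and theory. *J. Math. Imaging Vision*, 59:498–514, 2017.

[14] A. Langer and F. Gaspoz. Overlapping domain decomposition methods for total variation denoising. *SIAM J. Numer. Anal.*, 57:1411–1444, 2019.

[15] P. Mattila. *Geometry of Sets and Measures in Euclidean Spaces*. Cambridge University Press, 1995.

[16] V. Pagliari, K. Papafitsoros, B. Raiţă, and A. Vikelis. Bilevel training schemes in imaging for total-variation-type functionals with convex integrands. arXiv:2112.10682.

[17] J. Park. Pseudo-linear convergence of an additive Schwarz method for dual total variation minimization. arXiv:1911.06639.

[18] L. I. Rudin, S. Osher, and E. Fatemi. Nonlinear total variation based noise removal algorithms. *Phys. D*, 60:259–268, 1992.

[19] C. J. Stone. Consistent nonparametric regression. *Ann. Statist.*, 5:595–620, 1977.

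[20] H. Whitney. A function not constant on a connected set of critical points. *Duke Math. J.*, 1:514–517, 1935.

[21] Q. Xia. Optimal paths related to transport problems. *Commun. Contemp. Math.*, 5:251–279, 2003.

[22] V. V. Zhikov. Weighted Sobolev spaces. *Sb. Math.*, 189:1139–1170, 1998.
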